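# Federated learning over physical channels: exact statistical constants with logarithmically many symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated stochastic optimization when every message, in both directions, passes through a quantized Gaussian channel. For strongly convex problems in dimension $d$ with $n$ samples per worker, Zhang and Mou obtained the centralized risk up to a constant factor and an additive hardware term. Their method uses $nd$ symbols per link, a high signal-to-noise ratio (SNR), and an error-free side channel. We attain the minimax risk with its exact leading constant using $O(d\log n)$ symbols per link, at every SNR and without a side channel. Under the usual local regularity conditions, we also find the exact communication threshold. On a channel of capacity $C$, asymptotically efficient estimation is possible with $(1+\epsilon)\frac{d\log n}{2C}$ symbols per link, while even $\sqrt n$-consistency is impossible with $(1-\epsilon)\frac{d\log n}{2C}$.

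## 1 Introduction

In federated learning, $m$ workers with different data distributions fit a common model by talking to a server. Physical links add noise, and the converters at their ends have finite resolution. Since stochastic gradient descent (SGD) tolerates noise, a natural strategy is to send gradients directly over such links [AG20, WS22].

Zhang and Mou [ZM25] carried out this strategy with noise and quantization in both directions. For a smooth, $\mu$-strongly convex objective, their main theorem states that

$$
\mathbb E\|\theta_n-\theta^*\|^2\le e^{-\frac\mu2\sum_{k\le n}\eta_k}\|\theta_0-\theta^*\|^2+\frac{c\,\eta_n}{\mu}\Big(\frac{\sigma_*^2}{m}+(v^*+\Delta^2)\,\omega^2d\Big).\tag{1}
$$

Here $\eta_k$ are the stepsizes, eventually of order $1/(\mu k)$, and $\sigma_*^2$ bounds the average second moment of the local gradients at $\theta^*$. The quantity $v^*+\Delta^2$ measures the distortion of the link, and $\omega$ is a tuning parameter.

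This guarantee depends on error-free communication. In each iteration the exponent of every coordinate travels over an error-free channel, and the whole model is periodically broadcast over it. The bias correction for the physical link is shown to exist only at high SNR. Each link carries $nd$ physical symbols, and the risk in (1) still exceeds the centralized one by a constant factor and an additive term. We therefore ask:

> If the physical channel is the only channel, how many symbols does it take to learn as accurately as if the data were pooled?

Our answer has three parts.

- **The exact minimax constant.** We attain the risk $(1+\delta)\sigma^2/(\mu^2mn)$ for any $\delta>0$, where $\sigma^2\le\sigma_*^2$ is a variance and does not grow with heterogeneity. The bound is non-asymptotic, has no hardware term, and holds at every SNR, even with one-bit converters. The burn-in period is also shorter (Theorem 1).
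- **Logarithmic communication.** For a fixed condition number and number of workers, the protocol uses $O(\lceil d/C\rceil\log n)$ symbols per link over the entire run. Order $(d/C)\log n$ is necessary (Theorem 2).
- **A sharp threshold.** Under local regularity at $\theta^*$, efficient estimation costs $\frac{d\log n}{2C}$ symbols per link to first order, whatever the condition number and the number of workers (Theorem 3).

Section 2 fixes the model and Section 3 builds the algorithm. Section 4 states the guarantees, Section 5 proves them, and Section 6 lists what remains open.

**Notations:** Logarithms are natural, $[m]=\{1,\dots,m\}$, and $e_i$ is the $i$-th basis vector. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. Floors and residues of vectors are entrywise. The letters $c,c'$ denote positive universal constants that may change between lines.

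### 1.1 Additional related works

Jha, Mayekar and Tyagi [JMT21] study the limits of convex optimization when each oracle response crosses a Gaussian channel. Logarithmic communication is known for error-free links. The closest such result is by Salgia, Gabay, Zhao and Cohen [SGZC23]. They use $O(d\log(mn))$ bits for identical workers with sub-Gaussian noise, and their regret bound gives the optimal final error up to logarithmic factors. Zhu, Heath and Mitra [ZHM26] allow heterogeneous workers and prove high-probability bounds with logarithmically many exchanges of exact real vectors, again losing logarithmic factors.

In deterministic optimization, bit complexities of order $d\log(1/\varepsilon)$ go back to Tsitsiklis and Luo [TL87]; see also [AK20, LKH22]. Optimal orders under state-dependent noise, with unconstrained communication, are obtained in [IJLL23]. We know of no earlier result giving the exact risk constant with logarithmically many noisy symbols, or the threshold in Theorem 3.

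Our construction draws on the following ideas.

- **Reliable interaction.** We use tree codes [Sch96, RS94] in a linear form [SH12], backtracking as in noisy search [FRPU94], almost-linear fingerprints for sums [Vio15], and Newman's reduction of shared randomness [New91].
- **Aggregation.** Recovering a sum without its summands is the idea of Körner and Marton [KM79]. Modular quantization appears in [LD20], and adaptive zooming in [BL00]. Our scale follows the average gradient, which no single worker knows.
- **Optimization.** Our potential is related to that of [TD23]. Acceleration under multiplicative noise is studied in [VBS19], and growing batches in [FS12]. Theorem 3 builds on one-step estimation [HH19] and quantized preconditioning [ADA21].

## 2 Problem setup

Worker $j\in[m]$ stores $n$ i.i.d. samples from a distribution $\mathbb P_j$, independently of the other workers. The server seeks the minimizer $\theta^*$ of

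$$
F(\theta)=\frac1m\sum_{j=1}^m\mathbb E_{\mathbb P_j}[f(\theta;X)],\qquad\theta\in\mathbb R^d.
$$

As usual, $\nabla F=\frac1m\sum_j\mathbb E_{\mathbb P_j}\nabla f$, and we write $F^*=F(\theta^*)$. All machines know a point $\theta_0$ and a radius $R>0$ with $\|\theta_0-\theta^*\|\le R$. Theorem 2 shows that, without a bound of this kind, the worst-case risk is infinite for any finite number of symbols.

### 2.1 Models for physical constraints

We use the physical channel of [ZM25]. There are $q\ge2$ equally spaced levels in $[-1,1]$, with spacing $\Delta=2/(q-1)$. The sender chooses a level, the channel adds $\mathcal N(0,\sigma_c^2)$ noise, and the receiver sees the nearest level. We denote by $C>0$ the capacity of this channel in nats.

Each worker has an uplink and a downlink, and the noise is independent across links and uses. A *protocol with budget $N$* uses each link at most $N$ times, on a schedule fixed in advance. Each input may depend on the sender's data, its random coins, and the symbols it has received. At the end, the server outputs $\widehat\theta$.

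There is no error-free channel. All redundancy is charged to $N$, and all decoding errors are charged to the risk. We first let the machines share a random seed independent of the data, and then remove the seed under the assumptions of [ZM25].

## 3 Accelerated SGD algorithms for physical channels

The algorithm has three layers. The first computes small integer sums over noisy links. The second turns these sums into unbiased gradient estimates. The third is an accelerated method that preserves the exact variance constant.

### 3.1 Sum queries

We begin with a coding bound that is uniform over the hardware and the SNR.

**Lemma 1.** *For all $q\ge2$, $\sigma_c>0$ and $b\ge1$, one of at most $e^b$ messages can be sent with at most $c\lceil b/C\rceil$ symbols and maximal error probability at most $e^{-b}$.*

The proof is in Section 5.1.1. Now let

$$
\mathcal B=\{w\in\mathbb Z^d:\|w\|\le3m\sqrt d\},\qquad\mathcal A=\mathcal B\cup\{\bot\}.
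$$

Points of $\mathcal B$ have $\ell^1$ norm at most $3md$, so $|\mathcal B|\le2^d\binom{3md+d}{d}\le(22m)^d$.

Suppose that worker $j$ privately holds a map $w_j$ from finite sequences over $\mathcal A$ to $\mathbb Z^d$. The answer to the $i$-th *sum query* is defined recursively by

$$
a_i=\begin{cases}\sum_jw_j(a_1,\dots,a_{i-1})&\text{if this sum lies in }\mathcal B,\\ \bot&\text{otherwise.}\end{cases}\tag{2}
$$

**Lemma 2.** *For every integer $S\ge1$ there is a protocol with a shared seed and budget $cS\lceil d\log(2m)/C\rceil$ that, for any maps $w_1,\dots,w_m$, gives the server $a_1,\dots,a_S$ with probability at least $1-8^{-S}$.*

*If all entries of the maps are bounded in absolute value by a known integer $M\ge3$, the seed can be removed. This takes $c\lceil(\log\log M)/C\rceil$ further symbols, and the failure probability is at most $3\cdot8^{-S}$.*

The proof is in Section 5.1.2. The cost per query does not grow with $S$. With a seed, it is also independent of the size of the summands.

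### 3.2 Scale-adaptive aggregation

Suppose that worker $j$ holds $g_j\in\mathbb R^d$, and let $\bar g=\frac1m\sum_jg_j$. Given a common scale $s>0$ and an integer depth $r\ge1$, the routine $\mathrm{Agg}_r$ returns an estimate $u$ and a new scale $s_+$.

1. For $s'=s/2,\,s,\,2s,\dots$, query the vectors $\lfloor\sqrt d\,g_j/s'\rfloor$ until the answer is not $\bot$. Call the last scale $s_+$, and put $\zeta_j=\sqrt d\,g_j/s_+$.
2. Query the first $r$ binary digits of the fractional part of $\zeta_j$, one vector in $\{0,1\}^d$ at a time.
3. Query vectors $\iota_j$ of independent Bernoulli variables whose means are the fractional parts of $2^r\zeta_j$.

The sums in steps 2 and 3 always lie in $\mathcal B$. The answers therefore determine

$$
u=\frac{s_+}{m\sqrt d}\sum_{j=1}^m2^{-r}\big(\lfloor2^r\zeta_j\rfloor+\iota_j\big).
$$

**Lemma 3.** *For any fixed $g_1,\dots,g_m$, the routine makes $r+3+\log_2(s_+/s)$ queries, and*

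$$
s_+\le\max\{s/2,\|\bar g\|\},\qquad\mathbb Eu=\bar g,\qquad\mathbb E\|u-\bar g\|^2\le4^{-r-1}s_+^2.
$$

The proof is in Section 5.1.3. The terms $\log_2(s_+/s)$ telescope across successive calls, which makes it cheap to adapt to an unknown noise level.

### 3.3 Accelerated over-the-air SGD

Let $\mu,L,\ell$ be the known constants in the assumptions of Section 4.1, and let $\kappa=L/\mu$. A *phase* with parameters $(\beta,K,n')$, where $0<\beta\le1/2$, uses

$$
\nu=(1-\beta)\mu,\qquad\eta=\frac\beta{2L},\qquad\gamma=\frac{\sqrt{\eta\nu}}2,\qquad r=\lceil\log_2(2/\beta)\rceil.
$$

These satisfy $\frac14\sqrt{\beta/\kappa}\le\gamma\le\frac1{5\sqrt\kappa}$. The phase updates a state $(\theta,x,s)$ as follows.

> **Algorithm 1 (one phase).** For $k=1,\dots,K$:
>
> 1. Set $y=\dfrac{(1-\gamma)x+4\gamma\theta}{1+3\gamma}$.
> 2. Worker $j$ computes the average $g_j$ of $\nabla f(y;X)$ over $B_k$ fresh samples, where
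> $$B_k=\Big\lceil\max\Big\{n'\gamma(1-\gamma)^{K-k},\ \frac{6\gamma\ell^2}{\beta\mu m}\Big\}\Big\rceil.$$
> 3. Obtain $(u,s_+)$ from $\mathrm{Agg}_r$.
> 4. Replace the state by $(\theta_+,x_+,s_+)$, where
> $$\theta_+=(1-\gamma)\theta+\gamma(y-u/\nu),\qquad x_+=y-\eta u.$$

The full method has parameters $\delta\in(0,1]$ and $\Lambda\ge1$. It starts from $(\theta_0,\theta_0,\mu R)$ and runs two consecutive phases, indicated by subscripts:

$$
\begin{aligned}
\beta_1&=1/2,&K_1&=\lceil\Lambda/\gamma_1\rceil,&n_1'&=\beta_2n,\\
\beta_2&=\delta/10,&K_2&=\lceil2\log(1/\beta_2)/\gamma_2\rceil,&n_2'&=(1-2\beta_2)n.
\end{aligned}
$$

The state is a function of the past answers. Once the data and the rounding coins are fixed, the method therefore defines maps $w_j$ as in (2). To define them on every answer sequence, read $\bot$ as zero in steps 2 and 3 of $\mathrm{Agg}_r$, and let the workers submit zero after termination.

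The physical protocol applies Lemma 2 to these maps with

$$
S=K_1(r_1+3)+K_2(r_2+3)+\big\lceil\log_2(8\sqrt\kappa/\beta_2)\big\rceil.\tag{3}
$$

If the server's first $S$ answers complete both phases, it outputs the projection of the final $\theta$ onto the ball of radius $R$ around $\theta_0$. Otherwise it outputs $\theta_0$.

## 4 Theoretical guarantees

We give non-asymptotic upper and lower bounds first, followed by the sharp asymptotic threshold.

### 4.1 Technical assumptions

**Assumption 1.** The function $F$ is $L$-smooth and $\mu$-strongly convex.

The local objectives need not be smooth or convex.

**Assumption 2.** For every $\theta\in\mathbb R^d$,

$$
\frac1m\sum_{j=1}^m\operatorname{var}_{\mathbb P_j}\big(\nabla f(\theta;X)\big)\le\sigma^2+\ell^2\big(F(\theta)-F^*\big).
$$

In [ZM25], Assumption 1 is paired with the uncentered condition

$$
\mathbb E_{\mathbb P_j}\|\nabla f(\theta;X)\|^2\le\sigma_{*,j}^2+\ell^2\big(F(\theta)-F^*\big),\qquad\sigma_*^2=\frac1m\sum_j\sigma_{*,j}^2.\tag{4}
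$$

This implies Assumption 2 with $\sigma=\sigma_*$. The best $\sigma$ can be much smaller, because $\sigma_*$ also has to cover the mean local gradients at $\theta^*$.

### 4.2 Results under strongly convex settings

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $q\ge2$ and $\sigma_c>0$ be arbitrary. Take $\delta\in(0,1]$ and $\Lambda\ge\delta^{-1}\log(e/\delta)$. For a sufficiently large universal constant $c$, suppose that*

$$
n\ge\frac{c\Lambda}\delta\Big(\sqrt\kappa+\frac{\ell^2}{m\mu}\Big),\qquad N\ge c\Lambda\sqrt\kappa\,\Big\lceil\frac{d\log(2m)}C\Big\rceil.\tag{5}
$$

*Then the protocol of Section 3.3 has budget $N$ and satisfies*

$$
\mathbb E\|\widehat\theta-\theta^*\|^2\le\kappa R^2e^{-\Lambda}+(1+\delta)\frac{\sigma^2}{\mu^2mn}.\tag{6}
$$

*If (4) holds and $\Lambda\ge\log\log n$, then (6) with $\sigma=\sigma_*$ is attained without a shared seed. Neither protocol needs to know $\sigma$ or $\sigma_*$.*

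The proof is in Section 5.2. To compare with (1), fix the problem and take $\Lambda=2\log n$ and $\delta=(\log n)^{-1/2}$. For the last row of the table, take $\delta=1$.

| | [ZM25, Theorem 1] | Theorem 1 |
|---|---|---|
| Leading risk | $\frac c{\mu^2n}\big(\frac{\sigma_*^2}m+(v^*+\Delta^2)\omega^2d\big)$ | $(1+o(1))\frac{\sigma^2}{\mu^2mn}$ |
| Physical symbols per link | $nd$ | $c\sqrt\kappa\,\lceil d\log(2m)/C\rceil\log n$ |
| Error-free traffic | $nd$ exponents, and model broadcasts | none |
| Channels covered | $q\ge4$, feasibility proved for $\sigma_c\le\Delta/2$ | all $q\ge2$ and $\sigma_c>0$ |
| Burn-in samples, up to logarithms | $\kappa+\ell^2/\mu$ | $\sqrt\kappa+\ell^2/(m\mu)$ |

The constant in (6) is optimal, and the budget must grow like $(d/C)\log n$. Both facts follow from classical arguments.

**Theorem 2.** *Let $\sigma>0$. For every protocol with budget $N$, with or without a seed, the supremum of the risk over problems satisfying Assumptions 1 and 2 is at least*

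$$
\max\Big\{\Big(\frac{\mu^2mn}{\sigma^2}+\frac{\pi^2}{R^2}\Big)^{-1},\ \frac{2R^2}{\pi e}\,e^{-2NC/d}\Big\}.
$$

The proof is in Section 5.3. The two theorems also determine how much channel noise can be tolerated within the budget $N=nd$ of [ZM25]. The proof of Lemma 1 gives $C\asymp\sigma_c^{-2}$ for $\sigma_c\ge1$. With the other parameters fixed, the minimax risk thus remains attainable until $\sigma_c^2$ reaches order $n/\log n$, and no further.

### 4.3 Results under local regularity

The budgets in Theorems 1 and 2 differ by a factor of order $\sqrt\kappa\log(2m)$, apart from rounding. For estimation in distribution, this gap closes under conditions of the kind used for averaged SGD [PJ92].

**Assumption 3.** The Hessian $H=\nabla^2F(\theta^*)$ exists. As $\theta\to\theta^*$,

$$
\nabla F(\theta)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2),\qquad\mathbb E_{\mathbb P_j}\|\nabla f(\theta;X)-\nabla f(\theta^*;X)\|^2\to0\quad(j\in[m]).
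$$

Let $\Sigma=\frac1m\sum_j\operatorname{Cov}_{\mathbb P_j}(\nabla f(\theta^*;X))$. The matrix $H^{-1}\Sigma H^{-1}$ is the efficient covariance for centralized estimation; see [PJ92, DR21].

**Theorem 3.** *Fix the channel, the parameters $d,m,\mu,L,\ell,\sigma,R$, and $\epsilon\in(0,1)$. Let $n\to\infty$.*

*(a) There are protocols with budget $(1+\epsilon)\frac{d\log n}{2C}$ such that, for every problem satisfying Assumptions 1–3,*

$$
\sqrt{mn}\,(\widehat\theta-\theta^*)\ \Rightarrow\ \mathcal N(0,H^{-1}\Sigma H^{-1}).
$$

*(b) For any protocols with budget $(1-\epsilon)\frac{d\log n}{2C}$, there is a problem satisfying Assumptions 1–3 on which $\sqrt n(\widehat\theta-\theta^*)$ is not bounded in probability.*

*(c) There are protocols with budget $O(\log n)$ such that, for every problem satisfying Assumptions 1–3,*

$$
\limsup_{n\to\infty}\ mn\,\mathbb E\|\widehat\theta-\theta^*\|^2\le\operatorname{tr}(H^{-1}\Sigma H^{-1}).
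$$

*Under (4), parts (a) and (c) need no shared seed.*

The proof is in Section 5.4. A machine that already knew $\theta^*$ would need $\frac{d\log n}{2C}$ symbols to convey it to accuracy $n^{-1/2}$. To first order, learning $\theta^*$ efficiently from heterogeneous workers costs no more per link than this.

## 5 Proofs

### 5.1 Proofs about the transmission channels

#### 5.1.1 Proof of Lemma 1

Let $P$ be the transition matrix of the channel. For an input distribution $p$, put

$$
Z=\sum_{i,i'}p_ip_{i'}Z_{ii'},\qquad Z_{ii'}=\sum_k\sqrt{P_{ik}P_{i'k}}.
$$

By the Bhattacharyya union bound [Gal68, Chapter 5], a random code with $2J$ words of length $t$ has mean error probability at most $2JZ^t$. Discarding the worse half of a good code leaves $J$ words with maximal error at most $4JZ^t$. It therefore suffices to find $p$ with $-\log Z\ge cC$.

Let $A=\min\{q,1/\sigma_c\}$. The alphabet size and the Gaussian capacity formula give $C\le\frac12\log(1+A^2)$.

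Suppose that $A\le256$, and take $p$ uniform on $\{-1,1\}$. The receiver has a decision threshold in $[-1/2,1/2]$. The two output laws thus have total variation distance

$$
\tau\ge\mathbb P\big(|\mathcal N(0,\sigma_c^2)|<1/2\big)\ge c\min\{1,A\}.
$$

Hence $Z\le\frac12(1+\sqrt{1-\tau^2})\le1-\tau^2/4$, and $-\log Z\ge c\min\{1,A^2\}\ge c'C$.

Suppose that $A>256$, and take $p$ uniform on all levels. Two levels $k$ steps apart are separated by a threshold at distance at least $k\Delta/4$ from both. Cauchy–Schwarz on each side of it gives $Z_{ii'}\le2\exp(-k^2\Delta^2/(64\sigma_c^2))$. Bounding the sum over $k$ by an integral and using $q\Delta\ge2$, we get

$$
Z\le\frac1q\Big(1+\frac{16\sqrt\pi\,\sigma_c}\Delta\Big)\le\frac{16}A\le A^{-1/2}.
$$

Thus $-\log Z\ge\frac12\log A\ge C/4$. ∎

#### 5.1.2 Proof of Lemma 2

The server keeps a stack of tentative answers, tests it repeatedly, and backtracks when a test fails. We first construct the test and the code that keeps the workers informed of the stack.

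**Fingerprints.** Put $p_0=2^{-32}$ and $Q=4m(|\mathcal B|+1)/p_0$. For a sequence $\alpha$ of independent uniform variables on $[0,1]$ and an integer vector $w$ of any finite length, define

$$
\phi_\alpha(w)=\lfloor Q\langle\alpha,w\rangle\rfloor\bmod Q\ \in\{0,\dots,Q-1\}.
$$

Say that an integer $\Phi$ *matches* $W$ if $Q\langle\alpha,W\rangle-\Phi\in[0,m)+Q\mathbb Z$. The sum $\sum_j\phi_\alpha(w_j)$ always matches $W=\sum_jw_j$. If it also matches a fixed integer vector $W'\ne W$, then $\langle\alpha,W'-W\rangle$ is within $m/Q$ of an integer. This inner product is uniform modulo one, so such a *false match* has probability at most $2m/Q$.

**A tree code.** Identify the command set $\mathcal A\cup\{\mathrm{pop}\}$ with $\{0,\dots,D-1\}$, and choose a prime $p\in(64D^2,128D^2]$. Given coefficients $\pi_0,\pi_1,\ldots\in\mathbb F_p$, assign to commands $b_1,\dots,b_t$ the label $\sum_{i\le t}\pi_{t-i}b_i\in\mathbb F_p$. We claim that the coefficients can be chosen so that:

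> Two command sequences of length $t$ that first differ at position $t-h+1$ have different labels in more than $h/2$ of the last $h$ positions.

Choose the coefficients uniformly at random. There are at most $(2D)^h$ difference patterns. For each, the last $h$ label differences are an invertible triangular image of $(\pi_0,\dots,\pi_{h-1})$, and so are uniform. At least half of them vanish with probability at most $2^hp^{-h/2}$. Since $\sum_{h\ge1}(4D/\sqrt p)^h<1$, a valid choice exists, and we fix one.

**The protocol.** There are $T=3S$ exchanges. For exchange $t$, the seed supplies fresh independent sequences $\alpha_t,\alpha_t'$. The $i$-th stack entry consists of a tentative answer $\hat a_i$, the time $t_i$ at which it was pushed, and an integer $\Phi_i$ known only to the server. The entry asserts that

$$
\sum_jw_j(\hat a_{<i})=\hat a_i\quad\text{if }\hat a_i\in\mathcal B,\qquad\quad\sum_j\phi_{\alpha_{t_i}}\big(w_j(\hat a_{<i})\big)=\Phi_i\quad\text{if }\hat a_i=\bot.\tag{7}
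$$

Call the entry *sound* if its assertion is true. This property does not change while the entry stays on the stack. The command history determines all $\hat a_i$ and $t_i$, so a worker who knows the history can compute its own summands in (7). Exchange $t$ has three steps.

1. Each worker uses its current estimate of the history to send two fingerprints. The first is $\phi_{\alpha_t'}$ of the concatenation of its summands in (7). The second is $\phi_{\alpha_t}$ of its next query vector.
2. The server adds the first fingerprints. If their sum does not match the concatenated right-hand sides of (7), it pops the top entry, if there is one. Otherwise, let $\Phi$ be the sum of the second fingerprints. The server pushes an element of $\mathcal B$ matched by $\Phi$, or $\bot$ if there is none, and stores $t$ and $\Phi$ with it.
3. The server sends every worker the label of its command history. Each worker re-estimates the whole history as one whose labels are nearest, in Hamming distance, to the labels received so far.

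Every message has at most $(2m)^{cd}$ possible values. By Lemma 1, it can be sent in $c\lceil d\log(2m)/C\rceil$ symbols with error probability at most $p_0/(4m)$. This gives the stated budget.

**Correctness.** A prefix of sound entries agrees with the true answers (2), by induction on its length. For an entry in $\mathcal B$, this is the assertion itself. For a sound entry $\bot$, the number $\Phi_i$ matches the true sum and matches no element of $\mathcal B$, so the true sum lies outside $\mathcal B$.

Let $E\subseteq[T]$ consist of the exchanges in which a message is decoded wrongly, or in which the fingerprints computed from the server's actual stack produce a false match. There are $2m$ messages and at most $|\mathcal B|+1$ comparisons per exchange. Given the past, we therefore have $t\in E$ with probability at most $p_0$. A union bound over subsets of $[T]$ gives

$$
\mathbb P(|E|\ge T/16)\le2^Tp_0^{T/16}=8^{-S}.
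$$

Suppose that some worker's estimate is wrong after exchange $t$. By the tree-code property and nearest-neighbor decoding, some interval ending at $t$ has at least a quarter of its points in $E$. Take the largest such $t$, remove its interval, and repeat to the left. This covers all such times by disjoint intervals, so there are at most $4|E|$ of them. Hence all but $5|E|$ exchanges are *clean*, meaning that they lie outside $E$ and begin with every worker knowing the history.

Let $\Psi$ be the length of the longest sound prefix of the stack, minus the number of remaining entries. Any exchange changes $\Psi$ by at most one. A clean exchange increases it by one: it pops if some entry is unsound, and otherwise pushes a sound entry. If $|E|<T/16$, the final value satisfies $\Psi\ge T-10|E|>S$. The first $S$ entries are then correct.

**Removing the seed.** Only the values of the maps on sequences of length less than $T$ matter. With entries bounded by $M$, there are at most $Y=(2M+1)^{md|\mathcal A|^T}$ such inputs.

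Draw $J=\lceil4^T\log Y\rceil$ independent seeds. For a fixed input, Hoeffding's inequality shows that the failure probability averaged over these seeds exceeds $2\cdot2^{-T}$ with probability at most $\exp(-2J4^{-T})<1/Y$. Some list of $J$ seeds therefore works for every input, and we build that list into the protocol.

The server privately draws an index in $[J]$ and sends it to each worker with error probability at most $2^{-T}/m$. Since $\log J\le c(Sd\log(2m)+\log\log M)$, Lemma 1 gives the stated cost. The total failure probability is at most $3\cdot2^{-T}$. ∎

#### 5.1.3 Proof of Lemma 3

At scale $s'$, the queried sum has norm at most $m\sqrt d\,(\|\bar g\|/s'+1)$. An answer $\bot$ thus implies $2s'<\|\bar g\|$. It follows that step 1 terminates with $s_+\le\max\{s/2,\|\bar g\|\}$. It makes $2+\log_2(s_+/s)$ queries, and the other steps make $r+1$.

The scale $s_+$ does not depend on the Bernoulli variables. The entries of $2^{-r}(\lfloor2^r\zeta_j\rfloor+\iota_j)$ are independent and unbiased for those of $\zeta_j$, with variances at most $4^{-r-1}$. Hence $\mathbb Eu=\bar g$ and $\operatorname{var}(u)\le4^{-r-1}s_+^2/m$. ∎

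### 5.2 Proof of Theorem 1

We first analyze the *ideal run*, in which all queries are answered correctly and there is no limit on their number. For a phase with parameter $\beta$, define

$$
G(x)=F(x)-F^*-\frac\nu2\|x-\theta^*\|^2,\qquad V=\|\theta-\theta^*\|^2+\frac{G(x)}{2\nu}+\frac{\beta^2s^2}{64L\nu}.
$$

The function $G$ is convex and $L$-smooth, and strong convexity of $F$ gives

$$
\beta(F-F^*)\le G\le F-F^*.\tag{8}
$$

**Lemma 4.** *Conditionally on the past, step $k$ of a phase in the ideal run satisfies*

$$
\mathbb EV_+\le(1-\gamma)^2V+(1+\beta)\frac{\gamma^2\sigma^2}{\nu^2mB_k}.
$$

We prove this in Section 5.2.1 and now deduce the theorem.

**Risk of the ideal run.** The choice of batch sizes gives

$$
\sum_{k=1}^K\frac{\gamma^2(1-\gamma)^{2(K-k)}}{B_k}\le\frac1{n'}\sum_{k=1}^K\gamma(1-\gamma)^{K-k}\le\frac1{n'}.
$$

Iterating Lemma 4 over one phase therefore yields

$$
\mathbb EV_{\rm end}\le e^{-2\gamma K}\,\mathbb EV_{\rm start}+\frac{1+\beta}{(1-\beta)^2}\cdot\frac{\sigma^2}{\mu^2mn'}.\tag{9}
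$$

The first phase starts with $V\le2\kappa R^2$. It ends with $\mathbb EV\le2\kappa R^2e^{-2\Lambda}+6\sigma^2/(\beta_2\mu^2mn)$.

Switching to the second phase at most doubles the potential. Indeed, (8) gives $G_2/(2\nu_2)\le(F-F^*)/\mu\le2\cdot G_1/(2\nu_1)$, and the coefficient of $s^2$ decreases. Since $e^{-2\gamma_2K_2}\le\beta_2^4$, a second use of (9) bounds the final potential $V_{\rm fin}$ by

$$
\begin{aligned}
\mathbb EV_{\rm fin}&\le4\beta_2^4\kappa R^2e^{-2\Lambda}+\Big(12\beta_2^3+\frac{1+\beta_2}{1-4\beta_2}\Big)\frac{\sigma^2}{\mu^2mn}\\
&\le\frac14\kappa R^2e^{-\Lambda}+(1+0.9\,\delta)\frac{\sigma^2}{\mu^2mn}.
\end{aligned}\tag{10}
$$

Here we used $(1-\beta_2)^2(1-2\beta_2)\ge1-4\beta_2$ and $\beta_2=\delta/10\le1/10$.

**Samples and symbols.** A phase uses at most $n'+K\big(1+6\gamma\ell^2/(\beta\mu m)\big)$ samples per worker. Because $\Lambda\ge\delta^{-1}\log(e/\delta)$, the excess over $n'$ is at most $c'\Lambda(\sqrt\kappa+\ell^2/(m\mu))$ in both phases. By (5), the two excesses sum to at most $\beta_2n$. The total is therefore at most $n$.

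Similarly, (3) gives

$$
25\sqrt\kappa\,\Lambda\le S\le c\sqrt\kappa\big(\Lambda+\delta^{-1/2}\log^2(e/\delta)\big)\le c'\sqrt\kappa\,\Lambda.
$$

Lemma 2 thus respects the budget in (5).

**Risk of the physical protocol.** Suppose that the server obtains the first $S$ answers correctly. We claim that $\|\widehat\theta-\theta^*\|^2\le V_{\rm fin}$.

If the ideal run ends within $S$ queries, this holds because the projection cannot increase the distance to $\theta^*$. Otherwise, Lemma 3 and (3) show that the final scale of the ideal run exceeds $8\sqrt\kappa\,\mu R/\beta_2$. Then $V_{\rm fin}\ge R^2$, while the output is $\theta_0$. This proves the claim.

The squared error never exceeds $4R^2$. Failure of the protocol in Lemma 2 therefore contributes at most $12R^28^{-S}\le\frac14R^2e^{-\Lambda}$. Together with (10), this gives

$$
\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac12\kappa R^2e^{-\Lambda}+(1+0.9\,\delta)\frac{\sigma^2}{\mu^2mn},\tag{11}
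$$

which implies (6).

**The protocol without a seed.** Assume (4) and take $\sigma=\sigma_*$. Let the workers clip all query entries to $[-M,M]$, and apply the second part of Lemma 2. The bound (11) persists with the extra term $4R^2\,\mathbb P(\mathcal E)$, where $\mathcal E$ is the event that some entry in the ideal run exceeds $M$ in absolute value.

Lemma 4 with $B_k\ge1$ gives $\mathbb EV\le c(\kappa R^2+\sigma_*^2/\mu^2)$ at every step. Since $y$ lies between $x$ and $\theta$, convexity and (8) give $F(y)-F^*\le20LV/\delta$. Also, (5) gives $\ell^2\le\mu mn$. By (4), every step thus satisfies

$$
\sum_j\mathbb E\|g_j\|^2\le c\,m^2n\kappa^2\delta^{-1}(\mu^2R^2+\sigma_*^2).
$$

There are at most $S$ steps, and every scale is at least $2^{-S}\mu R$. On $\mathcal E$, some $\|g_j\|$ is therefore at least $(M-1)2^{-S}\mu R/\sqrt d$. Markov's inequality yields

$$
4R^2\,\mathbb P(\mathcal E)\le\frac{c\,S4^Sdm^2n\kappa^2}{\delta(M-1)^2}\Big(R^2+\frac{\sigma_*^2}{\mu^2}\Big).
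$$

Recall that $S\ge\max\{\Lambda,\sqrt\kappa,1/\delta\}$. For $M=\lceil(e^Sdmn)^{c'}\rceil$ with $c'$ large, the last bound is at most $\frac12R^2e^{-\Lambda}+0.1\,\delta\sigma_*^2/(\mu^2mn)$. This proves (6). Finally, $\log\log n\le\Lambda$ implies $\log\log M\le cSd\log(2m)$, so the budget changes only by a constant factor. ∎

#### 5.2.1 Proof of Lemma 4

Translate so that $\theta^*=0$. Write $g=\nabla F(y)$ and $p=\nabla G(y)=g-\nu y$. By Lemma 3, $\mathbb Eu=g$. Let $v=\mathbb E\|u-g\|^2$. From $\langle p,y\rangle\ge0$ and $\mu\|y\|\le\|g\|$, we get

$$
\langle p,g\rangle\ge\|p\|^2,\qquad\langle p,g\rangle\ge\beta\|g\|^2.\tag{12}
$$

The update of $\theta$ gives

$$
\mathbb E\|\theta_+\|^2=(1-\gamma)^2\|\theta\|^2-\frac{2\gamma(1-\gamma)}\nu\langle p,\theta\rangle+\frac{\gamma^2}{\nu^2}\big(\|p\|^2+v\big).
$$

By the definition of $y$, we have $4\gamma\theta=4\gamma y+(1-\gamma)(y-x)$. Convexity of $G$ and $G(0)=0$ then imply

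$$
4\gamma\langle p,\theta\rangle\ge(1+3\gamma)G(y)-(1-\gamma)G(x).
$$

Smoothness of $G$, with $\eta=4\gamma^2/\nu$ and $L\eta=\beta/2$, gives

$$
\frac{\mathbb EG(x_+)}{2\nu}\le\frac{G(y)}{2\nu}+\frac{\gamma^2}{\nu^2}\Big(-2\langle p,g\rangle+\frac\beta2\big(\|g\|^2+v\big)\Big).
$$

Put $U=\|\theta\|^2+G(x)/(2\nu)$. Combining the last three displays with (12) and $(1-\gamma)(1+3\gamma)\ge1+\gamma$, we obtain

$$
\mathbb EU_+\le(1-\gamma)^2U-\frac\gamma{2\nu}G(y)+\frac{\gamma^2}{\nu^2}\Big(\big(1+\tfrac\beta2\big)v-\tfrac\beta2\|g\|^2\Big).\tag{13}
$$

Next let $v_0=\mathbb E\|\bar g-g\|^2$. Lemma 3 and the choice of $r$ give

$$
v\le v_0+\tfrac\beta{16}\mathbb Es_+^2,\qquad\mathbb Es_+^2\le\tfrac14s^2+\|g\|^2+v_0.
$$

Consequently,

$$
\begin{aligned}
\big(1+\tfrac\beta2\big)v-\tfrac\beta2\|g\|^2+\tfrac\beta8\mathbb Es_+^2
&\le\big(1+\tfrac\beta2\big)v_0-\tfrac\beta2\|g\|^2+\tfrac\beta4\mathbb Es_+^2\\
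&\le(1+\beta)v_0+\tfrac\beta{16}s^2.
\end{aligned}
$$

Since $V=U+\frac{\gamma^2}{\nu^2}\cdot\frac\beta8s^2$ and $(1-\gamma)^2\ge1/2$, inequality (13) becomes

$$
\mathbb EV_+\le(1-\gamma)^2V-\frac\gamma{2\nu}G(y)+(1+\beta)\frac{\gamma^2}{\nu^2}v_0.
$$

All workers evaluate their gradients at the same point $y$. Assumption 2 and (8) thus give $v_0\le(\sigma^2+\ell^2G(y)/\beta)/(mB_k)$. Since $B_k\ge6\gamma\ell^2/(\beta\mu m)$ and $(1+\beta)/\nu\le3/\mu$, the total coefficient of $G(y)$ is nonpositive. ∎

### 5.3 Proof of Theorem 2

Take $\theta_0=0$, $f(\theta;X)=\frac\mu2\|\theta-X\|^2$ and $\tau^2=\sigma^2/(\mu^2d)$. Let $\theta^*$ range over the cube $[-a,a]^d$, where $a=R/\sqrt d$. Gaussian data with covariance $\tau^2I$ and arbitrary means then satisfy Assumptions 1–3.

For the first bound, let $\mathbb P_j=\mathcal N(\theta^*,\tau^2I)$ for every $j$. Give the coordinates of $\theta^*$ independent priors with density $a^{-1}\cos^2(\pi t/(2a))$, whose Fisher information is $\pi^2/a^2$. The van Trees inequality [GL95] bounds the Bayes risk of each coordinate below by $(mn/\tau^2+\pi^2/a^2)^{-1}$, even when all data are pooled. Summing over coordinates gives the claim.

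For the second bound, let $\theta^*$ be uniform on the cube, and take

$$
\mathbb P_1=\mathcal N(m\theta^*,\tau^2I),\qquad\mathbb P_j=\mathcal N(0,\tau^2I)\quad(j\ge2).\tag{14}
$$

Let $Y_1,\dots,Y_N$ be the outputs of the first worker's uplink. Let $U$ collect the other workers' data, the seed, all coins, and the noise on all other links. Then $U$ is independent of $\theta^*$, and $\widehat\theta$ is a function of $(U,Y_1,\dots,Y_N)$. Given its channel input, $Y_i$ is independent of $(\theta^*,U,Y_{<i})$. Hence

$$
I(\theta^*;\widehat\theta)\le\sum_{i=1}^NI(\theta^*;Y_i\mid U,Y_{<i})\le NC.\tag{15}
$$

If the Bayes risk is $D$, the Gaussian maximum-entropy bound gives $I(\theta^*;\widehat\theta)\ge d\log(2a)-\frac d2\log(2\pi eD/d)$. Combining this with (15) and solving for $D$ finishes the proof. ∎

### 5.4 Proof of Theorem 3

In this section, constants in $O(\cdot)$ may depend on the problem, the channel and $\epsilon$, and $n$ is sufficiently large. A seed is used only in calls to Theorem 1. These have $\Lambda\ge\log\log n$, so the seed can be removed under (4).

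#### 5.4.1 Proof of part (a)

We use Newton steps that each gain many digits, so that the overhead per step is negligible.

**Modular exchanges.** Suppose that the workers hold vectors $g_j$ with $\|\bar g\|\le a$, and let $0<b<a$. In an *$(a,b)$-exchange*, worker $j$ sends $\lfloor\sqrt d\,g_j/b\rfloor$ modulo

$$
M=2\big\lceil m(\sqrt d\,a/b+1)\big\rceil+1,
$$

and the server returns the sum modulo $M$. The entries of the integer sum $W$ are less than $M/2$ in absolute value, so the residue determines $W$. Every machine obtains $u=bW/(m\sqrt d)$, which satisfies $\|u-\bar g\|\le b$. Each message carries $d\log(a/b)+O(1)$ nats.

**The protocol.** Set

$$
K=\lceil\sqrt{\log n}\rceil,\qquad\rho=n^{-1/(2K+1)},\qquad B=\lfloor n/\log n\rfloor.
$$

Then $\rho^K=(n\rho)^{-1/2}$, and $\rho$ tends to zero faster than any power of $1/\log n$. There are three stages.

1. Apply Theorem 1 to $B$ samples per worker, with $\delta=1$ and $\Lambda=10\log(1/\rho)$. Round the output to a $\rho^4/2$-net of the ball of radius $R$ around $\theta_0$, of size $O(\rho^{-4d})$. Send the resulting point $\vartheta_4$ to the workers.
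2. For each $i\in[d]$, compute batch gradients at $\vartheta_4+\rho^2e_i$ and run a $(1,\rho^4)$-exchange. Let $u/\rho^2$ be the $i$-th column of $\widehat H$. If $\widehat H$ is singular, replace it by $I$.
3. For $k=4,\dots,K$, compute batch gradients at $\vartheta_k$, run a $(2L\rho^k,\mu\rho^{k+1}/8)$-exchange, and set $\vartheta_{k+1}=\vartheta_k-\widehat H^{-1}u$.

The output is $\widehat\theta=\vartheta_{K+1}$. Every batch is fresh. All have size $B$ except the last, which uses the remaining $n'=(1-o(1))n$ samples.

**Budget.** Fix a rate $C'\in(C/(1+\epsilon),C)$. At any fixed rate below capacity, there are codes whose maximal error probability decays exponentially in the block length [Gal68, Chapter 5]. We use them at rate $C'$ for all messages after the call to Theorem 1. Each such message has at least $\log(1/\rho)$ nats, so its error probability is at most $\rho^\chi$ for a fixed $\chi>0$.

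Stages 1 and 2 use $O(\log(1/\rho))=O(\sqrt{\log n})$ symbols. Stage 3 uses at most

$$
K\Big(\frac{d\log(1/\rho)}{C'}+O(1)\Big)\le\frac{d\log n}{2C'}+O(\sqrt{\log n}).
$$

The total is within the budget.

**Accuracy.** For each batch in stages 2 and 3, let $\xi$ be the difference between $\bar g$ and $\nabla F$ at the query point. Let $\mathcal G$ be the event that $\|\vartheta_4-\theta^*\|\le\rho^4$, that all messages coded at rate $C'$ are decoded correctly, and that every $\xi$ has norm at most $\rho^K/\log n$.

On $\mathcal G$, Assumption 3 gives $\|\widehat H-H\|=O(\rho^2)$, and hence $\|\widehat H^{-1}\|\le2/\mu$. Write $D_k=\vartheta_k-\theta^*$. We show by induction that $\|D_k\|\le\rho^k$ for $4\le k\le K$.

If this holds at $k$, then $\|\bar g\|\le2L\rho^k$, so the exchange is valid. Moreover,

$$
D_{k+1}+\widehat H^{-1}\xi_k=\widehat H^{-1}\Big[(\widehat H-H)D_k-\big(\nabla F(\vartheta_k)-HD_k\big)-(u-\bar g)\Big].
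$$

The right-hand side has norm at most $O(\rho^{k+2})+\rho^{k+1}/4\le\rho^{k+1}/2$. For $k<K$, we also have $\|\widehat H^{-1}\xi_k\|\le\rho^{k+1}/2$, which completes the induction. For $k=K$, we obtain

$$
\|\widehat\theta-\theta^*+H^{-1}\xi_K\|\le\rho^{K+1}=\sqrt{\rho/n}\qquad\text{on }\mathcal G.\tag{16}
$$

We now bound $\mathbb P(\mathcal G^c)$. The call to Theorem 1 has mean squared error $O(\rho^{10})$, so $\|D_4\|>\rho^4$ with probability $O(\rho^2)$. Until the first violation of $\mathcal G$, the preceding argument keeps all query points common to the workers and within distance one of $\theta^*$. By Chebyshev's inequality, each noise bound then fails with probability

$$
O\Big(\frac{\log^2n}{B\rho^{2K}}\Big)=O(\rho\log^3n).
$$

A union bound over the $O(K)$ batches and messages gives $\mathbb P(\mathcal G^c)=o(\log^{-2}n)$.

Finally, let $\xi^*$ be the average of $\nabla f(\theta^*;X)$ over the last batches of all workers. It has mean zero and covariance $\Sigma/(mn')$. These batches are independent of $\vartheta_K$, so Assumption 3 gives $n\,\mathbb E\big[\|\xi_K-\xi^*\|^2;\mathcal G\big]\to0$. With (16), this yields

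$$
n\,\mathbb E\big[\|\widehat\theta-\theta^*+H^{-1}\xi^*\|^2;\mathcal G\big]\to0.\tag{17}
$$

The central limit theorem for $\xi^*$ proves part (a). ∎

#### 5.4.2 Proof of part (b)

Use the family (14) with its uniform prior, and put $t=n^{-1/2}\log n$. Suppose that $\sqrt n(\widehat\theta-\theta^*)$ were bounded in probability for every $\theta^*$ in the cube. By dominated convergence, the event $\|\widehat\theta-\theta^*\|\le t$ would have probability $1-o(1)$ under the joint law.

Under the product of the marginals, this event has probability at most $(t\sqrt d/R)^d$. Data processing for its indicator, together with (15), gives

$$
NC\ge(1-o(1))\,d\log\frac R{t\sqrt d}-\log2=(1-o(1))\frac d2\log n.
$$

This contradicts the assumed budget. ∎

#### 5.4.3 Proof of part (c)

Compute $\widehat\theta$ as in part (a). Then split each dataset into three parts, and apply Theorem 1 independently to each part with $\delta=1$ and $\Lambda=\log n$. This costs $O(\log n)$ symbols and gives three independent estimates, each with mean squared error $O(1/n)$.

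Let $\widetilde\theta$ be their coordinatewise median, and put $Z=\sqrt n\|\widetilde\theta-\theta^*\|$. A coordinate of the median has a large error only if two of the estimates do. Hence $\mathbb P(Z>t)=O(t^{-4})$, uniformly in $n$.

The server outputs the projection $\check\theta$ of $\widehat\theta$ onto the ball of radius $n^{-1/2}\log n$ around $\widetilde\theta$. If $Z\le\log n$, this ball contains $\theta^*$, so

$$
\sqrt n\|\check\theta-\theta^*\|\le\min\{\sqrt n\|\widehat\theta-\theta^*\|,\ 2\log n\}.
$$

If $Z>\log n$, then $\sqrt n\|\check\theta-\theta^*\|\le2Z$. Therefore

$$
n\,\mathbb E\|\check\theta-\theta^*\|^2\le n\,\mathbb E\big[\|\widehat\theta-\theta^*\|^2;\mathcal G\big]+4\log^2n\;\mathbb P(\mathcal G^c)+4\,\mathbb E[Z^2;Z>\log n].
$$

The last two terms tend to zero. By (17), the first has limit superior at most $\operatorname{tr}(H^{-1}\Sigma H^{-1})/m$. ∎

## 6 Discussion

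For strongly convex federated learning, a quantized noisy channel need not cost any statistical accuracy to first order, and logarithmically many symbols suffice. Three components make this possible:

- sum queries, whose failure probability is exponentially small in their total number;
- an unbiased quantizer whose scale follows the average gradient;
- an accelerated recursion that preserves the exact variance constant.

These results concern samples and symbols. The decoders use exhaustive search, and a worker may have to recompute gradients on stored samples after backtracking. We have not run experiments, and efficient decoding within the same budget is left open.

Three further questions remain. Under Assumptions 1 and 2 alone, we do not know whether the factor $\sqrt\kappa\log(2m)$ in (5) is necessary. The exact threshold in Theorem 3 concerns convergence in distribution, and for mean squared error we determine only the order $\log n$. Finally, we have not treated the non-convex setting of [ZM25].
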